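# Asymptotically Exact Minimax Regret of Bias-Free Randomized ReLU Networks with Unlabeled Previews

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward regularization lets the readout of a randomized neural network use a batch of inputs before its labels arrive. Its standard regret bound is four times smaller than that of ridge regularization. We ask whether this gain is real, and how much of it survives when the weights must serve inputs they have not seen. In each round the learner previews $m\ge0$ unlabeled batches, publishes a weight vector, and is tested on an independent batch from the same law. The laws are fixed in advance and may change arbitrarily between rounds. We prove that the minimax regret is $(\Gamma_m+o(1))\ln T$ as $T\to\infty$, and we give $\Gamma_m$ explicitly. This holds for every frozen bias-free ReLU network on a compact star-shaped input domain, every convex body of experts, and every smooth loss with positive curvature whose slope at zero takes both signs. For square loss, with the experts being all readouts that stay in the label range, the regret is asymptotically $4$ times the forward value when $m=0$, and $1+1/m$ times that value when $m\ge1$. We also determine, up to universal constants, the minimax excess risk of weight-valued estimators for any numbers of labeled and unlabeled examples, with unit-bounded inputs and labels and a Euclidean ball of experts of radius at least one. Without unlabeled data this risk can be of order $d^2/n$, whereas nonlinear predictors achieve $d/n$.

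## I. Introduction

Online learning updates a model while the data are still arriving. Randomized neural networks suit this task because their hidden layers are frozen and only a linear readout is trained. Wang et al. [1] developed incremental online learning (IOL) for such networks in two styles. The ridge style (-R) uses past labeled batches. The forward style (-F) also uses the inputs of the next batch. Following Vovk [2] and Azoury and Warmuth [3], they state a regret bound for -F that is four times smaller, and they recommend it as a form of semi-supervision.

Three *questions* stand between that comparison and the value of unlabeled data. (1) *Is the factor real?* It is a ratio of two upper bounds, and a better learner without look-ahead might remove it. (2) *Does it transfer to new inputs?* The bound for -F scores the weights on the batch that was used to compute them. A deployed model is scored on other inputs, as are the models in the experiments of [1]. (3) *How much unlabeled data is needed, and how should it be used?* The answer should cover streams whose distribution drifts.

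The first question has a statistical counterpart. Take inputs and labels bounded by one, and compete with weights of norm at most $R$. Shamir [4] proved a lower bound of order $(d+R^2)/n$, for large $n$, on the excess risk of estimators that output a weight vector. He conjectured that constrained least squares attains it. Vaškevičius and Zhivotovskiy [5] refuted the conjecture with a lower bound of order $d^{3/2}/n$ for that estimator at $R^2\asymp d$. To our knowledge, it remained open whether some other weight-valued estimator attains Shamir's rate.

We answer these questions by computing minimax values. The contributions are as follows.

1. We find the exact coefficient of $\ln T$ in the minimax regret with $m$ unlabeled preview batches per round (Theorems 3 and 4). The loss must be smooth with positive curvature. The lower bound also needs a star-shaped feature set and loss slopes of both signs at zero. Independent and identically distributed (i.i.d.) batches are already the worst case, so drift costs nothing in the leading term.
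2. We derive an optimal forward penalty for each such loss, and a recursive learner that uses it (Theorems 1 and 2). For square loss against all readouts with predictions in $[-R,R]$, one copy of this learner is asymptotically minimax. In general we average a number of copies exponential in $d$.
3. In that square-loss setting, with labels in $[-Y,Y]$ and star-shaped features, seeing the batch itself divides the leading term by exactly $(1+R/Y)^2$ (Corollary 1). The factor four is the case $R=Y$, and no learner without look-ahead avoids it.
4. For Shamir's problem with $R\ge1$, we find the minimax rate for all dimensions and all numbers of labeled and unlabeled examples (Theorem 5). For $n\ge d^2R^2$ and no unlabeled data, it is $dR^2/n$.

Sections II and III give related work and preliminaries. Section IV states the algorithm and the results. Section V works out examples, and Section VI concludes. The theorems are proved in the Supplemental Materials.

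## II. Related Work

**Randomized networks and forward regularization.** The ensemble deep random vector functional link network (edRVFL) is described in [6], and its online versions in [1]. The forward rule is due to [2], [3], and its leading constant is optimal among forecasters that see the current input [2], [7]. Unbounded comparators are studied in [7]–[9]. Forster and Warmuth [10] gave a nonlinear predictor with excess risk $O(d/n)$. All these predictors adjust their weights to the test input.

**Learners that publish weights.** For $\alpha$-exp-concave losses, regret $O(\alpha^{-1}d\ln T)$ is classical [11], [12]; see [13] for a recent fast algorithm. For logistic loss, Hazan, Koren and Levy [14] showed that logarithmic regret cannot have a coefficient polynomial in $R$, a restriction that mixtures escape [15], [16]. Grünwald and Kotłowski [17] studied the related variance-ratio coefficient for plug-in codes in one-parameter exponential families. Without unlabeled data, the upper bounds in Theorem 5 are known [18]–[20], and our proof uses the stability method of [18], [19]. A rare large input opposed by a frequent small one appears in the lower bounds of [4], [14]. We let the curvature of the small input vanish, and we run the construction along a whole basis of features at once.

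**Unlabeled data.** Unlabeled inputs reduce the asymptotic variance of estimators under a fixed misspecified distribution [21]–[23]. The numerator of (3) below is the variance decomposition from that literature. Our algorithm combines its control variates with a look-ahead step as in optimistic mirror descent [24]. The use of the van Trees inequality [25] for regret follows [7]. We are not aware of an earlier exact minimax coefficient at the generality of Theorem 4, even for $m=0$.

## III. Preliminary

Write $\|v\|_A^2=v^\top Av$. Primes on a loss denote derivatives in the prediction.

### A. Features, experts and losses

On input $x$, an edRVFL computes $h_1=g(W_1^\top x)$ and $h_l=g(W_l^\top[h_{l-1};x])$. Its $l$-th sub-learner predicts $\beta^\top z$ from $z=[h_l;x]$. Fix the hidden weights, and let $\mathcal D$ be the set of possible vectors $z$. We work in the span of $\mathcal D$, of dimension $d$, and rescale. The offline expert chooses from a set $\mathcal B$.

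- **(A1)** $\mathcal D$ is a compact subset of the unit ball and spans $\mathbb R^d$. The set $\mathcal B$ is compact and convex, with nonempty interior.
- **(A2)** The label set $\mathcal Y\subset\mathbb R$ is compact. The loss $\ell(p,y)$ and its first three derivatives in $p$ are continuous on $\mathbb R\times\mathcal Y$, and $\ell''>0$.
- **(A3)** $\mathcal D$ is star-shaped: $sz\in\mathcal D$ for $z\in\mathcal D$ and $0\le s\le1$. There are labels with $\ell'(0,y_-)<0<\ell'(0,y_+)$.

Only the regret lower bound uses (A3). For ReLU, the map $x\mapsto z$ is positively homogeneous. Hence $\mathcal D$ is star-shaped for every depth and every draw of the hidden weights, provided the input domain is. Logistic loss satisfies the conditions on $\ell$. So does *square loss*, by which we mean $\ell=\frac12(p-y)^2$ with $\mathcal Y=[-Y,Y]$.

Put $R=\max_{\beta\in\mathcal B,z\in\mathcal D}|\beta^\top z|$. With extrema over $[-R,R]\times\mathcal Y$, put
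$$G=\max|\ell'|,\qquad H=\max\ell'',\qquad H_0=\min\ell'',\qquad M=\max|\ell'''|/\ell''.$$

### B. Online protocols

A batch consists of $b$ examples $(z_{tj},y_{tj})\in\mathcal D\times\mathcal Y$, and its loss is
$$L_t(\beta)=\frac1b\sum_{j=1}^b\ell(\beta^\top z_{tj},y_{tj}).$$
To obtain the summed loss used in [1], multiply all regrets by $b$.

**Definition 1. Preview protocol.** Laws $P_1,\dots,P_T$ of labeled batches are fixed in advance and are unknown to the learner. Examples within a batch may be dependent. In round $t$:

1. The learner sees the inputs of $m$ batches drawn from $P_t$.
2. It publishes $\beta_t\in\mathbb R^d$, possibly at random.
3. Another batch is drawn from $P_t$ and revealed with its labels. The learner pays $L_t(\beta_t)$.

All batches are drawn independently. The minimax regret is
$$\mathcal V_T(m)=\inf_{\text{learner}}\ \sup_{P_1,\dots,P_T}\mathbb E\Big[\sum_{t=1}^TL_t(\beta_t)-\min_{u\in\mathcal B}\sum_{t=1}^TL_t(u)\Big].\tag{1}$$

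Point masses are allowed, so the case $m=0$ covers all individual sequences. It is the setting of -R.

**Definition 2. Forward protocol.** The learner sees the inputs of the labeled batch itself, and then makes arbitrary real predictions. This is the setting of -F. We write $\mathcal V_T^f$ for its minimax regret.

### C. Known bounds

**Lemma 1. Forward regret** [2], [3], [26, Theorem 11.8]. For square loss, $b=1$ and $\|z_t\|\le1$, the forward rule with unit ridge parameter has regret at most $\frac12\|u\|^2+\frac12Y^2d\ln(1+T/d)$ against every $u$.

**Lemma 2. Averaging** [11], [26, Section 3.3]. Suppose each $e^{-\alpha L_t}$ is concave on $\mathcal B$, and $S$ learners output points of $\mathcal B$. Average their outputs with weights proportional to $\exp(-\alpha\cdot\text{past loss})$. On every sequence, the total loss of the average exceeds that of each learner by at most $\alpha^{-1}\ln S$.

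**Lemma 3. Van Trees inequality** [25]. Let an observation have a density that is continuously differentiable in $\tau\in[-\tau_0,\tau_0]$. Assume that the density, its reciprocal and its derivative are bounded, and that the Fisher information is at most $\bar I$. Let $\theta$ be continuously differentiable with $|\theta'|\ge\sigma>0$. If $\tau$ has density $\tau_0^{-1}\cos^2(\pi\tau/(2\tau_0))$, then every estimator satisfies
$$\mathbb E(\hat\theta-\theta(\tau))^2\ge\frac{\sigma^2}{\bar I+\pi^2/\tau_0^2}.\tag{2}$$

## IV. Methodology

We first define the regret coefficient and derive the forward penalty from it. We then give the algorithm, the matching regret bounds and the finite-sample rates.

### A. The regret coefficient and the optimal forward penalty

**Definition 3. Regret coefficient.** For a prediction $p$, let
$$c_m(p)=\max_\nu\ \frac{\operatorname{Var}_\nu\ell'(p,y)+\dfrac{(\mathbb E_\nu\ell'(p,y))^2}{m+1}}{2\,\mathbb E_\nu\ell''(p,y)},\tag{3}$$
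where $\nu$ ranges over the laws of $y$ on $\mathcal Y$. For a bounded function $\omega\ge0$ on $\mathcal D$, let $\operatorname{bas}(\omega)$ be the supremum of $\sum_i\omega(z_i)$ over bases $z_1,\dots,z_d\in\mathcal D$. Put
$$\Gamma_m=\sup_{\beta\in\mathcal B}\ \operatorname{bas}\big(z\mapsto c_m(\beta^\top z)\big).\tag{4}$$

The variance in (3) is label noise, which unlabeled data cannot reduce. The squared mean measures the misfit of the readout at an input. Its cost comes from not knowing how often that input occurs, and all $m+1$ batches help to estimate this frequency.

**Theorem 1.** Under (A1)–(A2), $c_m$ is Lipschitz on $[-R,R]$. There is a continuous $q:[-R,R]\to[-G,G]$ such that
$$\big(\ell'(p,y)-q(p)\big)^2+\frac{q(p)^2}{m}\le2c_m(p)\,\ell''(p,y)\quad\text{for all }y\in\mathcal Y.\tag{5}$$
For $m=0$ we take $q=0$ and omit $q^2/m$, here and below. For square loss,
$$\big(2c_m(p),\,q(p)\big)=\begin{cases}\big(Y^2+p^2/m,\ \ p\big),&|p|<mY,\\[4pt]\Big(\dfrac{(|p|+Y)^2}{m+1},\ \ \dfrac{m(|p|+Y)}{m+1}\operatorname{sign}p\Big),&|p|\ge mY.\end{cases}\tag{6}$$

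**Proof.** See Supplemental Materials A.

The function $q$ is the slope of our forward penalty. For square loss and $|p|\le mY$, the penalty is the usual forward term $p^2/2$. Beyond $mY$ it grows more slowly.

### B. Derivation of the preview algorithm

For a closed convex set $K\subseteq\mathcal B$, define
$$\operatorname{prox}_A(v,g)=\arg\min_{\beta\in K}\ g^\top\beta+\tfrac12\|\beta-v\|_A^2.$$

> **Algorithm 1. Batch IOL with unlabeled previews.**
>
> **Require:** $K$ of diameter at most $\delta$, $\lambda>0$, and $q$ from Theorem 1.
>
> **Initialize:** $v_1\in K$ and $A_0=\lambda I$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $f_t=\frac1{mb}\sum q(v_t^\top z)z$ over the previewed inputs. If $m=0$, set $f_t=0$.
> 2. Publish $\beta_t=\operatorname{prox}_{A_{t-1}}(v_t,f_t)$.
> 3. Receive the labeled batch. Compute $\tilde f_t=\frac1b\sum_jq(v_t^\top z_{tj})z_{tj}$ and $g_t=\nabla L_t(\beta_t)-\tilde f_t$.
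> 4. Set $A_t=A_{t-1}+e^{-M\delta}\nabla^2L_t(\beta_t)$ and $v_{t+1}=\operatorname{prox}_{A_t}(\beta_t,g_t)$.

Between rounds the learner stores one vector and one matrix, and it never revisits data. For square loss, $m=0$ and an inactive constraint, it is the -R recursion of [1]. For $m\ge1$, the forward term is added on the preview and subtracted on the labeled batch. The two cancel in expectation, so they change only the noise in the update.

**Theorem 2.** Assume (A1)–(A2), and put
$$\omega_K(z)=\max_{\beta\in K}\Big(\sqrt{c_m(\beta^\top z)}+G\sqrt H/\lambda\Big)^2.$$
For all laws $P_1,\dots,P_T$ and all $u\in K$, Algorithm 1 satisfies
$$\mathbb E\sum_{t=1}^T\big(L_t(\beta_t)-L_t(u)\big)\le\frac{\lambda\delta^2}2+e^{M(\delta+2G/\lambda)}\Big(1+\frac H\lambda\Big)\operatorname{bas}(\omega_K)\ln\Big(1+\frac{HT}\lambda\Big).\tag{7}$$

**Proof.** See Supplemental Materials B.

### C. Minimax regret and minimax risk

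In Theorems 3 and 4, $\mathcal D,\mathcal B,\ell,b,m$ are fixed and $T\to\infty$.

**Theorem 3.** Under (A1)–(A2), $\mathcal V_T(m)\le\Gamma_m\ln T+O(\ln\ln T)$. The learner that achieves this publishes weights in $\mathcal B$.

**Proof.** See Supplemental Materials C. The learner averages copies of Algorithm 1 run on small cells of $\mathcal B$.

**Theorem 4.** Under (A1)–(A3),
$$\lim_{T\to\infty}\frac{\mathcal V_T(m)}{\ln T}=\Gamma_m.\tag{8}$$
The limit is the same if the supremum in (1) is restricted to $P_1=\dots=P_T$.

**Proof.** See Supplemental Materials D.

The lower bound rests on a difference in scale. An input $\varepsilon z$ contributes a gradient of order $\varepsilon$ but a curvature of order $\varepsilon^2$. Such inputs can therefore hold the best readout at a badly fitting value while adding almost no curvature.

We next turn to finite samples. Let $\|z\|\le1$ and $|y|\le1$, and write $\mathcal L(\beta)=\frac12\mathbb E(\beta^\top z-y)^2$. An estimator receives $N$ i.i.d. inputs, the first $n$ of them with labels, and outputs $\hat\beta\in\mathbb R^d$. Define
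$$\mathcal E(n,N)=\inf_{\hat\beta}\ \sup_{\text{laws}}\Big[\mathbb E\mathcal L(\hat\beta)-\min_{\|u\|\le R}\mathcal L(u)\Big].$$

**Theorem 5.** For all $d\ge1$, $R\ge1$ and $N\ge n\ge1$, up to universal constant factors,
$$\mathcal E(n,N)\asymp\min\Big\{1,\ \ \min\Big(\frac dn,\frac R{\sqrt n}\Big)+\min\Big(\frac{dR^2}N,\frac R{\sqrt N}\Big)\Big\}.\tag{9}$$
The rate is attained by the zero vector or, for a suitable $\lambda$, by the rescaled forward estimator
$$\hat\beta=\arg\min_{\|\beta\|\le R}\ \frac1{2N}\sum_{i\le N}(\beta^\top z_i)^2-\frac1n\sum_{i\le n}y_i\beta^\top z_i+\frac\lambda2\|\beta\|^2.\tag{10}$$

**Proof.** See Supplemental Materials E.

### D. Corollaries and remarks

Let $\mathcal B_R=\{\beta:|\beta^\top z|\le R\text{ for all }z\in\mathcal D\}$.

**Corollary 1.** Assume (A1)–(A3) and $\mathcal B=\mathcal B_R$. If $c_m$ is even and nondecreasing in $|p|$, then $\Gamma_m=d\,c_m(R)$. For square loss, $\mathcal V_T^f\sim\frac12Y^2d\ln T$ and
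$$\lim_{T\to\infty}\frac{\mathcal V_T(m)}{\mathcal V_T^f}=\begin{cases}\dfrac{(1+R/Y)^2}{m+1},&m\le R/Y,\\[6pt]1+\dfrac{R^2}{mY^2},&m\ge R/Y.\end{cases}\tag{11}$$
In this case Algorithm 1 with $K=\mathcal B_R$ and $\lambda=\sqrt{\ln T}$ is asymptotically minimax.

**Proof.** See Supplemental Materials F.

**Corollary 2.** In the setting of Theorem 5, if $n\ge d^2R^2$, then
$$\mathcal E(n,N)\asymp\frac dn+\frac{dR^2}N.$$
Thus order $nR^2$ inputs are necessary and sufficient for the rate $d/n$. With $R^2=d$ and no unlabeled data, every weight-valued estimator has worst-case excess risk $\Omega(d^2/n)$.

**Proof.** In (9), each inner minimum is attained by its first argument, and each is at most one. ∎

**Corollary 3.** Take square loss with $Y=b=1$. Let $\mathcal D$ be the unit ball and $\mathcal B$ the ball of radius $R\ge1$. For every $T$,
$$\mathcal V_T(0)\ge\frac{dR^2}{625}\ln\Big(1+\frac T{20d^2R^2}\Big).$$
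In particular, $\mathcal V_T(0)/\mathcal V_T^f=\Omega(d)$ when $R^2=d$ and $T\ge d^4$.

**Proof.** Sum (20) with $r=d$ over $N=0,\dots,T-1$; the prior used there does not depend on $N$. Then compare with Lemma 1. ∎

**Remark 1.** For $R=Y$ and summed batch losses, Corollary 1 gives $2Y^2bd\ln T$ without look-ahead and $\frac12Y^2bd\ln T$ with it. These match the logarithmic terms in Theorems 4 and 5 of [1]. The latter theorem also states a sharper bound that stays bounded as $T\to\infty$, which the lower bound of [2] rules out. We use none of the regret proofs of [1].

**Remark 2.** Suppose the weights are scored on held-out data after looking ahead by one batch of an i.i.d. sample. Then $N=n+b$. By Theorem 5, this does not change the order of the worst-case risk once $n\ge b$.

**Remark 3.** The feature sets of sigmoid networks and of networks with biases need not be star-shaped. Theorems 1–3 apply to them, but we do not prove a matching lower bound.

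## V. Worked Examples

We ran no experiments. This section evaluates the formulas above under (A1)–(A3).

### A. Regression

Table I lists the ratio (11). The number of previews needed to come within a factor of two of the forward value grows as $R^2/Y^2$.

**Table I. Limit of $\mathcal V_T(m)/\mathcal V_T^f$ for square loss and $\mathcal B=\mathcal B_R$**

| $R/Y$ | $m=0$ | $m=1$ | $m=3$ | $m=10$ | $m=100$ |
|---|---|---|---|---|---|
| 1 | 4 | 2 | 4/3 | 1.1 | 1.01 |
| 3 | 16 | 8 | 4 | 1.9 | 1.09 |
| 10 | 121 | 60.5 | 30.25 | 11 | 2 |

### B. Classification

For $\ell=\ln(1+e^{-yp})$ with $y=\pm1$, we have $\ell'=\frac12(\tanh(p/2)-y)$ and $\ell''=1/(4\cosh^2(p/2))$. So $c_m(p)$ is $\cosh^2(p/2)$ times the square-loss coefficient at $\tanh(p/2)$ with $Y=1$. For $\mathcal B=\mathcal B_R$ this gives
$$\Gamma_0=\frac d2e^R,\qquad\Gamma_m=\frac d2\Big(\cosh^2\frac R2+\frac1m\sinh^2\frac R2\Big)\quad(m\ge1).$$
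Here no number of previews gains more than a factor of four. A forecaster that sees the current input has regret at most $\frac d2\ln T+O(1)$ when $b=1$ [15].

### C. Geometry of the features

Take square loss, $m=0$, and a Euclidean ball of experts of radius $R$. If $\mathcal D=\{se_i:0\le s\le1,\ i\le d\}$, then
$$\Gamma_0=\max_{\|\beta\|\le R}\tfrac12\sum_i(|\beta_i|+Y)^2=\tfrac12(R+Y\sqrt d)^2.$$
This has the additive form $R^2+dY^2$ of Shamir's rate. If $\mathcal D$ is the unit ball, then $\Gamma_0=\frac12d(R+Y)^2$. The product appears because nearly parallel features can form a basis on which one expert makes $d$ large predictions.

## VI. Conclusion

We determined the leading term of the minimax regret for learners that publish weights after an unlabeled preview, under (A1)–(A3). There are three main findings. (1) For square loss, the factor four between ridge and forward regularization is a gap between two minimax values. (2) Independent unlabeled batches recover this gap at the rate (11), even under arbitrary drift fixed in advance. (3) In bounded Euclidean regression, requiring a weight vector as output can cost a factor of order $d$, and Theorem 5 says how much unlabeled data removes that cost. The coefficient for feature sets that are not star-shaped remains open, as does an efficient learner attaining $\Gamma_m$ in general.

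## Supplemental Materials

### A. Theorem 1

*The function $c_m$ is Lipschitz, a continuous $q$ satisfying (5) exists, and (6) holds for square loss.*

**Proof.** On $[-R,R]$, the functions $\ell'$ and $\ell''$ are bounded and Lipschitz, uniformly in $y$, and $\ell''\ge H_0>0$. So the ratio in (3) is Lipschitz uniformly in $\nu$, and its maximum is Lipschitz.

For $m=0$, (5) follows by taking point masses in (3). For $m\ge1$, fix $p$ and put
$$\Phi(q,\nu)=\mathbb E_\nu\big[(\ell'-q)^2+q^2/m-2c_m(p)\ell''\big],\qquad|q|\le G.$$
This is convex in $q$, and linear and weakly continuous in $\nu$. With $\mu=\mathbb E_\nu\ell'$, its minimum in $q$ is at $m\mu/(m+1)$ and equals
$$\operatorname{Var}_\nu\ell'+\frac{\mu^2}{m+1}-2c_m(p)\mathbb E_\nu\ell''\le0.$$
The minimax theorem gives $\min_q\max_\nu\Phi\le0$, which is (5). The function $\max_\nu\Phi$ is strictly convex in $q$ and jointly continuous in $(p,q)$. Its unique minimizer is therefore continuous in $p$.

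For square loss, assume $p\ge0$ by symmetry. A law with mean $-a$ has variance at most $Y^2-a^2$, with equality when it is supported on $\pm Y$. Hence
$$2c_m(p)=\max_{|a|\le Y}\Big[Y^2-a^2+\frac{(p+a)^2}{m+1}\Big].$$
The maximum is attained at $a=p/m$ if $p<mY$, and at $a=Y$ otherwise. This gives $c_m$ in (6). The stated $q$ lies in $[0,p]$, so the left side of (5) is at most $(p+Y-q)^2+q^2/m$. This equals $2c_m(p)$ in both cases. ∎

### B. Theorem 2

*Algorithm 1 satisfies (7).*

We first prove a weighted form of the log-determinant bound.

**Lemma 4. Weighted potential.** Let $A_0=\lambda I$ and $A_t=A_{t-1}+\sum_ja_{tj}z_{tj}z_{tj}^\top$, where $z_{tj}\in\mathcal D$, $a_{tj}\ge0$ and $\sum_ja_{tj}\le H$. For every bounded $\omega\ge0$,
$$\sum_{t\le T}\sum_j\omega(z_{tj})\,a_{tj}\|z_{tj}\|^2_{A_{t-1}^{-1}}\le\Big(1+\frac H\lambda\Big)\operatorname{bas}(\omega)\ln\Big(1+\frac{HT}\lambda\Big).$$

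**Proof.** For $s\ge0$, let $r(s)$ be the dimension of the span of $\{z\in\mathcal D:\omega(z)>s\}$. Define $A_t^s\preceq A_t$ by keeping $\lambda I$ and only the terms with $\omega(z_{tj})>s$.

The eigenvalues of $(A^s_{t-1})^{-1}(A_t^s-A_{t-1}^s)$ lie in $[0,H/\lambda]$. Since $x\le(1+x)\ln(1+x)$,
$$\sum_{\omega(z_{tj})>s}a_{tj}\|z_{tj}\|^2_{A_{t-1}^{-1}}\le\Big(1+\frac H\lambda\Big)\ln\frac{\det A_T^s}{\lambda^d}\le\Big(1+\frac H\lambda\Big)r(s)\ln\Big(1+\frac{HT}\lambda\Big).$$
Integrate over $s$. It remains to show that $\int_0^\infty r(s)\,ds\le\operatorname{bas}(\omega)$.

The integral equals $\sum_is_i$, where $s_i=\sup\{s:r(s)\ge i\}$, taken to be zero if the set is empty. Given $\eta>0$, we can choose $z_i\in\mathcal D$ successively outside the span of $z_1,\dots,z_{i-1}$ with $\omega(z_i)\ge s_i-\eta$. Let $\eta\to0$. ∎

**Proof of Theorem 2.** If $v^+=\operatorname{prox}_A(v,g)$, first-order optimality gives, for all $u\in K$,
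$$g^\top(v^+-u)\le\tfrac12\|u-v\|_A^2-\tfrac12\|u-v^+\|_A^2-\tfrac12\|v^+-v\|_A^2.\tag{12}$$
Apply this to Step 2 with $u=v_t$. Since $\|f_t\|\le G$, we get $\|\beta_t-v_t\|\le G/\lambda$.

The function $\ln\ell''$ is $M$-Lipschitz in $p$, and predictions from $K$ differ by at most $\delta$. Taylor's formula therefore gives
$$L_t(\beta_t)-L_t(u)\le(g_t+\tilde f_t)^\top(\beta_t-u)-\tfrac12\|\beta_t-u\|^2_{A_t-A_{t-1}}.$$
Apply (12) to Steps 2 and 4, and use
$$g_t^\top(\beta_t-v_{t+1})\le\tfrac12\|g_t\|^2_{A_t^{-1}}+\tfrac12\|\beta_t-v_{t+1}\|^2_{A_t}.$$
The terms in $\|\beta_t-u\|^2$ cancel. With $\Psi_t=\frac12\|u-v_t\|^2_{A_{t-1}}$, we obtain
$$L_t(\beta_t)-L_t(u)\le\Psi_t-\Psi_{t+1}+\tfrac12\|g_t\|^2_{A_{t-1}^{-1}}+(\tilde f_t-f_t)^\top(\beta_t-u)-\tfrac12\|\beta_t-v_t\|^2_{A_{t-1}}.\tag{13}$$

For $m=0$ the last two terms vanish. For $m\ge1$, condition on the earlier rounds. Then $f_t$ is the mean of $m$ independent copies of $\tilde f_t$; call their common expectation $\bar f$. Also $\tilde f_t$ is independent of $\beta_t$, and $v_t$ is fixed. The conditional expectation of the last two terms is therefore
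$$\mathbb E\Big[(\bar f-f_t)^\top(\beta_t-v_t)-\tfrac12\|\beta_t-v_t\|^2_{A_{t-1}}\Big]\le\tfrac12\mathbb E\|f_t-\bar f\|^2_{A_{t-1}^{-1}}\le\frac1{2m}\mathbb E\|\tilde f_t\|^2_{A_{t-1}^{-1}}.$$

Write $p=v_t^\top z_{tj}$, $\hat p=\beta_t^\top z_{tj}$ and $y=y_{tj}$. Sum over $t$ and use Jensen's inequality within each batch. The expected regret against $u$ is at most
$$\Psi_1+\mathbb E\sum_{t,j}\frac1{2b}\Big[(\ell'(\hat p,y)-q(p))^2+\frac{q(p)^2}m\Big]\|z_{tj}\|^2_{A_{t-1}^{-1}}.\tag{14}$$
We have $|p-\hat p|\le G/\lambda$. By (5) and the triangle inequality, the square root of the bracket is at most
$$\sqrt{2c_m(p)\ell''(p,y)}+|\ell'(\hat p,y)-\ell'(p,y)|\le e^{MG/\lambda}\sqrt{\ell''(\hat p,y)}\Big(\sqrt{2c_m(p)}+\frac{G\sqrt H}\lambda\Big).$$
So the bracket is at most $2e^{2MG/\lambda}\ell''(\hat p,y)\,\omega_K(z_{tj})$. Apply Lemma 4 with $a_{tj}=e^{-M\delta}\ell''(\hat p,y)/b$, and use $\Psi_1\le\lambda\delta^2/2$. ∎

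### C. Theorem 3

*Under (A1)–(A2), $\mathcal V_T(m)\le\Gamma_m\ln T+O(\ln\ln T)$.*

Put $\rho=\max_{\beta\in\mathcal B}\|\beta\|$ and $L=\sum_tL_t$. Let $u^*$ minimize $\mathbb EL$ over $\mathcal B$. Choosing the expert in hindsight gains only a constant over $u^*$.

**Lemma 5. Hindsight gain.** For every $T$,
$$\mathbb E\big[L(u^*)-\min_{\mathcal B}L\big]\le G^2d/H_0+H_0\rho^2(d+2).$$

**Proof.** Let $\hat S_t=\frac1b\sum_jz_{tj}z_{tj}^\top\preceq I$, $\hat S=\sum_t\hat S_t$, $S=\mathbb E\hat S$ and $A=I+S$. Put
$$\xi=\nabla L(u^*)-\mathbb E\nabla L(u^*),\qquad Z=\|A^{-1/2}(S-\hat S)\|_F^2.$$
Independence across rounds gives
$$\mathbb E\|\xi\|^2_{A^{-1}}\le G^2\operatorname{tr}(A^{-1}S)\le G^2d,\qquad\mathbb EZ\le\sum_t\mathbb E\operatorname{tr}(A^{-1}\hat S_t^2)\le d.$$

For $u\in\mathcal B$ and $\Delta=u-u^*$, we have $\Delta^\top(S-\hat S)\Delta\le\frac12\|\Delta\|_A^2+\frac12Z\|\Delta\|^2$. Hence
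$$\|\Delta\|^2_{\hat S}\ge\tfrac12\|\Delta\|_A^2-2\rho^2(2+Z).$$
Optimality of $u^*$ gives $\mathbb E[\nabla L(u^*)]^\top\Delta\ge0$. Therefore
$$L(u^*)-L(u)\le-\xi^\top\Delta-\frac{H_0}2\|\Delta\|^2_{\hat S}\le\frac{\|\xi\|^2_{A^{-1}}}{H_0}+H_0\rho^2(2+Z).$$
The right side does not depend on $u$. Take expectations. ∎

**Proof of Theorem 3.** Let $T\ge3$, $\lambda=\ln T$ and $\delta=1/\ln T$. Cover $\mathcal B$ by at most $(1+4\rho/\delta)^d$ closed balls of radius $\delta/2$ centered in $\mathcal B$. Run Algorithm 1 on the intersection $K$ of each ball with $\mathcal B$.

Since $c_m$ is Lipschitz, every cell has $\operatorname{bas}(\omega_K)\le\Gamma_m+O(1/\ln T)$. By (7), a copy whose cell contains $u^*$ has expected regret at most $\Gamma_m\ln T+O(1)$ against $u^*$.

On $\mathcal B$ we have $\nabla L_t\nabla L_t^\top\preceq(G^2/H_0)\nabla^2L_t$. So $e^{-\alpha L_t}$ is concave for $\alpha=H_0/G^2$. Average the copies by Lemma 2, which costs at most $\alpha^{-1}d\ln(1+4\rho\ln T)$. The average lies in $\mathcal B$ and is computed before the labeled batch arrives. Lemma 5 completes the proof. ∎

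### D. Theorem 4

*Under (A1)–(A3), i.i.d. batches force regret $(\Gamma_m-o(1))\ln T$. With Theorem 3, this gives (8).*

**Proof.** Fix a basis $z_1,\dots,z_d\in\mathcal D$ and an interior point $\beta^0$ of $\mathcal B$. Put $p_i=\beta^{0\top}z_i$. By continuity of $c_m$, it suffices to force the coefficient $\sum_ic_m(p_i)$.

Each batch will be $b$ copies of one example. To draw that example, choose $i$ uniformly from $\{1,\dots,d\}$, draw $(s,y)$ from a law $Q_{i,\tau_i}$ on $(0,1]\times\mathcal Y$, and output $(sz_i,y)$. This is allowed by (A3). The risk of $\beta$ is
$$\frac1d\sum_iF_{i,\tau_i}(\beta^\top z_i),\qquad F_{i,\tau}(\theta)=\mathbb E_{Q_{i,\tau}}\ell(s\theta,y).\tag{15}$$
We drop the index $i$ in the next two steps.

*Step 1: make $p$ the best prediction.* Let $\nu$ attain (3) at $p$. Write $\mu=\mathbb E_\nu\ell'$, $v=\operatorname{Var}_\nu\ell'$ and $h=\mathbb E_\nu\ell''$. By (A3) and convexity, $\ell'(p,y)\ne0$ for some $y$, so $c_m(p)>0$.

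Under $Q_0$, with probability $a$ take $s=1$ and $y\sim\nu$. Otherwise take $(s,y)=(\varepsilon,y_0)$. If $\mu=0$, set $a=1$. If $\mu\ne0$, choose $y_0$ with $\mu\,\ell'(0,y_0)<0$, and for small $\varepsilon>0$ define $a\in(0,1)$ by
$$a\mu+(1-a)\varepsilon\,\ell'(\varepsilon p,y_0)=0.$$
In both cases $F_0'(p)=0$ and $(1-a)\varepsilon^2/a=O(\varepsilon)$.

Let $\psi=s\,\ell'(sp,y)$, $\psi_2=\mathbb E[\psi\mid s]$ and $\psi_1=\psi-\psi_2$, all under $Q_0$. Then $\mathbb E\psi_2=0$, and
$$V:=\mathbb E\psi_1^2+\frac{\mathbb E\psi_2^2}{m+1}=a\Big(v+\frac{\mu^2}{m+1}+O(\varepsilon)\Big),\qquad J:=F_0''(p)=a\big(h+O(\varepsilon)\big).$$
Consequently
$$\frac V{2J}\longrightarrow c_m(p)\quad\text{as }\varepsilon\to0.\tag{16}$$

*Step 2: perturb the law.* Fix $\varepsilon$. For small $|\tau|$, put
$$dQ_\tau=\Big(1-\frac{\tau\psi_2}{m+1}\Big)(1-\tau\psi_1)\,dQ_0.$$
This is a probability law, and the first factor is the density of $s$.

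At $\tau=0$, the score of a labeled example is $-\psi_1-\psi_2/(m+1)$. The score of an unlabeled example is $-\psi_2/(m+1)$. Let $I(\tau)$ be the Fisher information in one labeled and $m$ unlabeled examples. It is continuous, and $I(0)=V$. Moreover,
$$\partial_\tau F_\tau'(p)\big|_{\tau=0}=-\mathbb E\Big[\psi\Big(\psi_1+\frac{\psi_2}{m+1}\Big)\Big]=-V.$$
By the implicit function theorem and convexity, the minimizer $\theta(\tau)$ of $F_\tau$ over $\mathbb R$ exists and is continuously differentiable near zero. It satisfies $\theta(0)=p$ and $\theta'(0)=V/J$.

*Step 3: bound each round.* Fix $\eta\in(0,1)$. Choose $\tau_0>0$ so small that the following hold for all $i$ and all $|\tau_i|\le\tau_0$:

- $\theta_i'(\tau_i)\ge(1-\eta)V_i/J_i$ and $I_i(\tau_i)\le(1+\eta)V_i$;
- $F_{i,\tau_i}''\ge(1-\eta)J_i$ on the interval $\Theta_i=\theta_i([-\tau_0,\tau_0])$;
- the vector $u_\tau$ defined by $u_\tau^\top z_i=\theta_i(\tau_i)$ lies in $\mathcal B$.

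The last condition can be met because $\beta^0$ is interior. Draw the $\tau_i$ independently from the prior of Lemma 3, and use the resulting law in every round.

Let $\hat\theta_i$ be $\beta_t^\top z_i$ clipped to $\Theta_i$. By convexity, clipping does not increase $F_{i,\tau_i}$. Given $\tau$, the vector $\beta_t$ is independent of the $t$-th labeled batch. So (15) gives
$$\mathbb E[L_t(\beta_t)-L_t(u_\tau)]\ge\frac1d\sum_i\frac{(1-\eta)J_i}2\,\mathbb E\big(\hat\theta_i-\theta_i(\tau_i)\big)^2.$$

The learner has seen $t-1$ labeled batches and $mt$ unlabeled ones. Each lies on line $i$ with probability $1/d$. Given the other parameters and the learner's randomness, the information about $\tau_i$ is thus at most $(1+\eta)tV_i/d$. Lemma 3 yields
$$\mathbb E[L_t(\beta_t)-L_t(u_\tau)]\ge\sum_i\frac{(1-\eta)^3V_i^2/(2J_i)}{(1+\eta)tV_i+d\pi^2/\tau_0^2}.\tag{17}$$

Sum over $t$. The hindsight expert does at least as well as $u_\tau$, and the worst case is at least the prior average. Hence
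$$\liminf_{T\to\infty}\frac{\mathcal V_T(m)}{\ln T}\ge\frac{(1-\eta)^3}{1+\eta}\sum_i\frac{V_i}{2J_i}.$$
Let $\eta\to0$, then let $\varepsilon\to0$ and use (16). ∎

### E. Theorem 5

*The minimax excess risk has the order (9), attained by (10) or by the zero vector.*

**Proof of the upper bound.** For the analysis, give all $N$ inputs labels. Put $w_i=1/n$ for $i\le n$ and $w_i=0$ otherwise. The objective in (10) is
$$\hat F(\beta)=\frac\lambda2\|\beta\|^2+\sum_i\phi_i(\beta),\qquad\phi_i(\beta)=\frac{(\beta^\top z_i)^2}{2N}-w_iy_i\beta^\top z_i.$$
Let $A$ be its Hessian, and assume $\lambda\ge1/N$. Replace example $i$ by an independent copy $(\tilde z_i,\tilde y_i)$ to obtain $\tilde\phi_i$, $\hat F^i$ and $A^i$. Then $A^i\succeq A-z_iz_i^\top/N\succeq A/2$.

Let $e$ be the expected excess risk of $\hat\beta$. Comparison with the best vector in the ball gives
$$e\le\frac{\lambda R^2}2+\sum_i\mathbb E\big[\tilde\phi_i(\hat\beta)-\phi_i(\hat\beta)\big].$$
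The minima of $\hat F$ and $\hat F^i$ over the ball have the same law. So the $i$-th summand equals $\mathbb E[\hat F^i(\hat\beta)-\min\hat F^i]$. By first-order optimality of $\hat\beta$ for $\hat F$,
$$\hat F^i(\hat\beta)-\min\hat F^i\le\tfrac12\|\nabla\tilde\phi_i(\hat\beta)-\nabla\phi_i(\hat\beta)\|^2_{(A^i)^{-1}}\le\|\nabla\tilde\phi_i(\hat\beta)\|^2_{(A^i)^{-1}}+2\|\nabla\phi_i(\hat\beta)\|^2_{A^{-1}}.$$

Put $k_i=\|z_i\|^2_{A^{-1}}$ and $\tilde k_i=\|\tilde z_i\|^2_{(A^i)^{-1}}$. Both are at most $1/\lambda$. Both have mean at most $d$, by exchangeability and $\frac1N\sum_ik_i\le d$. With $D=\min(d,1/\lambda)/n$, it follows that
$$e\le\frac{\lambda R^2}2+6D+\frac2{N^2}\sum_i\mathbb E\big[(\hat\beta^\top\tilde z_i)^2\tilde k_i+2(\hat\beta^\top z_i)^2k_i\big].\tag{18}$$
The last term is at most $6dR^2/N$. Taking $\lambda=1/N$ gives $e\le6d/n+7dR^2/N$.

We now bound the last term of (18) in a second way. Since $\mathcal L(0)\le\frac12$,
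$$\mathbb E(\hat\beta^\top\tilde z_i)^2\le4\,\mathbb E\mathcal L(\hat\beta)+2\le4e+4.$$
Next let $\hat\zeta=\frac1n\sum_{i\le n}y_iz_i$ and $\bar\zeta=\frac1N\sum_{i\le N}y_iz_i$. First-order optimality against the point zero gives $\|\hat\beta\|_A\le\|\hat\zeta\|_{A^{-1}}$. Cauchy–Schwarz gives $\|\bar\zeta\|_{A^{-1}}\le1$. By exchangeability, $\hat\zeta$ may be treated as the mean of a uniformly random $n$-subset of the $N$ vectors $y_iz_i$. Therefore
$$\mathbb E\frac1N\sum_i(\hat\beta^\top z_i)^2\le\mathbb E\|\hat\zeta\|^2_{A^{-1}}\le1+D.$$
The last term of (18) is thus at most $2(4e+6+2D)/(N\lambda)$. When $N\lambda\ge16$, rearranging gives
$$e\le\lambda R^2+13D+\frac{24}{N\lambda}.\tag{19}$$

If $R\le\sqrt N$, take $\lambda=16/(R\sqrt N)$ to get $e\le13d/n+18R/\sqrt N$. If $R\le\sqrt n$, take $\lambda=16/(R\sqrt n)$ to get $e\le19R/\sqrt n$. When either condition fails, the corresponding bound exceeds one, and the zero vector has excess risk at most $\frac12$. The best of these choices gives the upper bound in (9).

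**Proof of the lower bound.** We force the two summands of (9) separately, each capped at one. Both constructions have the form (15), with $r\le d$ lines and independent priors from Lemma 3.

*The term in $n$.* This part is standard; compare [4]. Let $z$ be uniform on $e_1,\dots,e_r$. Given $z=e_i$, let $y=\pm1$ have mean $\tau_i$, where $|\tau_i|\le\tau_0=\min(\frac12,R/\sqrt r)$. The best weight vector is $\tau$, which lies in the ball.

Unlabeled inputs carry no information, and the information about $\tau_i$ is at most $4n/(3r)$. By Lemma 3, the excess risk is at least a constant times $\min(r/n,1,R^2/r)$. Taking $r=\min(d,\lceil R\sqrt n\rceil)$ gives the order $\min(1,d/n,R/\sqrt n)$.

*The term in $N$.* Take unit vectors $z_1,\dots,z_r$ with Gram matrix $\frac12(I+\mathbf 1\mathbf 1^\top)$. On each line, let $(s,y)=(1,0)$ with probability $a$, and $(s,y)=(1/R,1/2)$ otherwise, where
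$$\frac a{1-a}=\frac{1+\tau}{R^2},\qquad|\tau|\le\tau_0=\frac1{2\sqrt r}.$$
Then $F_\tau(\theta)=\frac12[a\theta^2+(1-a)(\theta/R-\frac12)^2]$. Its minimizer and curvature satisfy
$$\theta(\tau)=\frac R{2(2+\tau)},\qquad|\theta'(\tau)|\ge\frac{2R}{25},\qquad F_\tau''=\frac{(1-a)(2+\tau)}{R^2}\ge\frac1{R^2}.$$

We check that the best weight vector lies in the ball. We have $|\theta(\tau)-R/4|\le R/(12\sqrt r)$. The Gram matrix has eigenvalue $(r+1)/2$ on $\mathbf 1$ and $\frac12$ on its complement. So the shortest $u$ with $u^\top z_i=\theta(\tau_i)$ for all $i$ has norm at most $\sqrt2(R/4+R/12)<R$.

Reveal the labels of all $N$ inputs, which can only help the estimator. An example on line $i$ has information $a(1-a)/(1+\tau_i)^2\le2/R^2$ about $\tau_i$. The whole sample therefore has information at most $2N/(rR^2)$. By Lemma 3, for every $N\ge0$ the prior-averaged excess risk is at least
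$$\frac1{2R^2}\cdot\frac{(2R/25)^2}{2N/(rR^2)+4\pi^2r}\ \ge\ \frac1{625}\cdot\frac{rR^2}{N+20r^2R^2}.\tag{20}$$

Take $r=\min(d,\lceil\sqrt N/R\rceil)$. If $\sqrt N<R$, then $r=1$ and (20) is at least a universal constant. Otherwise $r\le2\sqrt N/R$, so $N+20r^2R^2\le81N$. In that case (20) is at least a constant times $\min(dR^2/N,R/\sqrt N)$.

The larger of the two lower bounds is at least half their sum, which proves (9). ∎

### F. Corollary 1

**Proof.** Clearly $\Gamma_m\le d\,c_m(R)$. Let $\beta^*$ be an extreme point of $\mathcal B_R$, and let $R'<R$. The set $\{z\in\mathcal D:|\beta^{*\top}z|>R'\}$ spans $\mathbb R^d$. Otherwise some $w\ne0$ would be orthogonal to it, and $\beta^*\pm\eta w$ would lie in $\mathcal B_R$ for small $\eta>0$. Choose a basis from this set and let $R'\to R$. This gives $\Gamma_m=d\,c_m(R)$.

For square loss, $M=0$ and $H=1$. With $K=\mathcal B_R$ and $\lambda=\sqrt{\ln T}$, inequality (7) and Lemma 5 bound the regret of Algorithm 1 by $d\,c_m(R)\ln T+O(\sqrt{\ln T})$.

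The value of $\mathcal V_T^f$ is classical for $b=1$ [2]; we verify it in the present setting. For the upper bound, run Algorithm 1 with $q(p)=p$ and $f_t=\tilde f_t$, which the forward protocol permits. The cross term in (13) vanishes, so (14) holds without $q^2/m$. Since $(\ell'(p,y)-p)^2\le Y^2$, the rest of that proof applies with $Y^2/2$ in place of $c_m$.

For the lower bound, run the proof of Theorem 4 with $m=0$, $\beta^0=0$ and every $\nu$ uniform on $\pm Y$. Then $a=1$, $V_i=Y^2$ and $J_i=1$. The input is uniform on the basis, independently of $\tau$ and of the past. Consider the predictions a forward learner would make on each $z_i$, averaged over the $b$ copies. They define a weight vector that depends only on the past, and by convexity its expected loss is no larger. So (17) applies and gives the coefficient $Y^2d/2$.

Finally, (11) follows from (6) and (8). ∎
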